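# A Short Convergence Proof for Learning Parities with a Product Node

Claude

*Autonomous unpublished manuscript*

## Abstract

A single product node can represent any parity of $N$ bits. Larue et al. (2026) analyzed its training on sparse Bernoulli inputs by following the mean and variance of its weights. They showed that the variance vanishes and that the mean approaches a small interval around its target. We give an elementary proof of a stronger statement. After rescaling, the variance never exceeds the mean error, and this ordering makes the mean error shrink by a fixed factor at every step. Both facts follow from one Lipschitz estimate. We obtain exact convergence at an explicit geometric rate for every $N\ge2$, every sparsity $p_e\le1/N$ and every learning rate $\alpha\le1/(4p_e)$.

## 1 Introduction

Parities are a standard test of what gradient methods can learn. Linear algebra recovers a hidden parity easily, but gradients computed on uniform inputs reveal very little about it. Sparse inputs change this, because an example with one active bit shows whether that bit belongs to the parity.

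When each of $N$ bits is active with probability $1/N$, a constant fraction of the examples still have several active bits. These examples couple the weights of a product node. A convergence proof must control this coupling, and this paper gives a short way to do so.

### 1.1 Related Work

On the architectural side, the node studied here is the multiplication unit of Madsen & Johansen (2020), applied to bipolar inputs. Barak et al. (2022) follow the training of another multiplicative model, the disjoint-PolyNet, on uniform inputs. On the data side, Daniely & Malach (2020) and Malach et al. (2021) use non-uniform inputs to make parities learnable, and Cornacchia & Mossel (2023) use them as part of a curriculum.

The closest work is Larue et al. (2026), whose main theorem (their Proposition F.25) we reprove. We know of no other proof of it. They reduce training to a recursion for two moments, then approximate its coefficients by exponentials with bounded truncation errors. From there they enclose a moving fixed point between two envelopes, bound the update steps, prove invariance of a domain, and locate the crossings of the envelopes with the identity line. The truncation errors remain in the conclusion, so the mean is located only within an interval, and its rate of convergence is left unquantified (their Remark F.26).

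### 1.2 Our Work

We keep the exact coefficients and **compare the two moments with each other**. Write $d=2\mu$ and $v=4\sigma^2$, where $\mu$ and $\sigma^2$ are the mean and variance of a weight whose target is $0$. Training starts at $d=v=1$. We show that whenever $0\le v\le d\le1$, the next state satisfies

$$0\le v'\le d'\le(1-\alpha p_e/6)\,d .$$

This single chain gives **invariance of the domain**, **convergence of the mean** and **convergence of the variance**.

The model, the update rule and the moment recursion are due to Larue et al. We rederive the recursion, using the familiar teacher–student device of absorbing the target's signs into the weights. Invariant regions are also a standard tool. What we contribute is this particular region and the estimate on it. No earlier result is used in the proofs.

### 1.3 Plan of the Paper & Contributions

**Section 2** fixes the model and recalls the guarantee to be proved. **Section 3** computes the gradient. **Section 4** derives the moment recursion and proves convergence. **Appendix A**, which the main theorem does not need, covers the other starting points considered by Larue et al.

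**Main Contribution:** Proposition 3 replaces the convergence analysis of Larue et al. (their Appendices F.2 and H) in the proof of their main theorem. It also identifies the limit, supplies a rate, and weakens the conditions on $N$, $p_e$ and $\alpha$.

## 2 Problem Formulation

Throughout, $N\ge2$, $0<p_e\le1/N$ and $\alpha>0$. An input $\boldsymbol x\in\{0,1\}^N$ has independent Bernoulli$(p_e)$ entries. For weights $\boldsymbol w\in\mathbb R^N$ and an arbitrary oracle $\boldsymbol w^{\rm true}\in\{0,1\}^N$, the node and its expected loss are

$$f(\boldsymbol w;\boldsymbol x)=\frac12\Big[1-\prod_{i=1}^N(1-2w_ix_i)\Big],\qquad \ell(\boldsymbol w)=\mathbb E_{\boldsymbol x}\Big\{\big(f(\boldsymbol w;\boldsymbol x)-f(\boldsymbol w^{\rm true};\boldsymbol x)\big)^2\Big\}.$$

For binary weights, $f(\boldsymbol w;\boldsymbol x)=\bigoplus_i w_ix_i$.

**Training rule:** The initial weights are independent with law $\mathcal N(1/2,\sigma^2[0])$. Gradient descent has the same meaning here as in the theorem of Larue et al. (see their Propositions F.4 and F.5). Each partial derivative is averaged over the inputs and over the other weights:

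$$w_i[k+1]=w_i[k]-\alpha\,\mathbb E\Big\{\frac{\partial\ell}{\partial w_i}(\boldsymbol w[k])\;\Big|\;w_i[k]\Big\}.\tag{1}$$

Proposition 2 will show that $w_i[k]$ has law $\mathcal N(\mu[k],\sigma^2[k])$ if its target is $0$, and $\mathcal N(1-\mu[k],\sigma^2[k])$ if its target is $1$.

**The guarantee to be proved:** For $N\ge18$, put $\eta=\frac{153}{32N-72}$, $\varepsilon=\eta+\frac3{2N}$ and $K=\frac32e^{9/4+\eta}-e^{-1-3/(2N)}$. Define

$$\alpha_2=\frac{N(3-2e^{\varepsilon})}{4K},\qquad I=\Big[\frac{1-e^{\varepsilon}}2-\frac{K\alpha}N,\ \frac{1-e^{-\varepsilon}}2+\frac{K\alpha}N\Big].$$

The theorem of Larue et al. reads as follows.

> If $N\ge18$, $p_e=1/N$, $\sigma^2[0]=1/4$ and $\alpha<\alpha_2$, then $\sigma^2[k]\to0$ geometrically and $\lim_k\mu[k]\in I$. The interval $I$ has length $\mathcal O(1/N)+\mathcal O(\alpha/N)$.

They also state the variance part for all $\alpha<\alpha_0=Ne^{-9/4-\eta}$. These constants play no role in our argument until the final comparison.

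## 3 Parity Functions & Product Nodes

Measure each weight from its target by the **error**

$$u_i=\begin{cases}2w_i&\text{if }w_i^{\rm true}=0,\\ 2(1-w_i)&\text{if }w_i^{\rm true}=1.\end{cases}$$

In these coordinates every parity has the same loss.

**Proposition 1 (Gradient in Error Coordinates).** *For every oracle,*

$$\frac{\partial\ell}{\partial u_i}=\frac{p_e}2\Big[\prod_{j\ne i}(1-p_eu_j)-(1-u_i)\prod_{j\ne i}\big(1-p_e(2u_j-u_j^2)\big)\Big].\tag{2}$$

*Proof.* For $x_j\in\{0,1\}$ we have $(1-2w_jx_j)(1-2w_j^{\rm true}x_j)=1-u_jx_j$. The oracle's product $\prod_j(1-2w_j^{\rm true}x_j)$ equals $\pm1$, so multiplying the residual by it does not change the square. By independence of the bits,

$$4\ell=\mathbb E_{\boldsymbol x}\Big\{\Big(1-\prod_j(1-u_jx_j)\Big)^2\Big\}=1-2\prod_j(1-p_eu_j)+\prod_j\big(1-p_e(2u_j-u_j^2)\big).$$

Differentiating gives (2). ∎

## 4 Learning Parities under Sparsity

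*This section contains the complete convergence proof. When we study one step, we drop the index $[k]$ and mark values at step $k+1$ with a prime.*

### 4.1 Normally Distributed Weights

Set

$$h=2\alpha p_e,\qquad g(s)=(1-p_es)^{N-1}.$$

Whatever the oracle, the initial errors are independent with law $\mathcal N(1,4\sigma^2[0])$.

**Proposition 2 (Moment Recursion).** *Suppose the errors are independent with law $\mathcal N(d,v)$. After one step of (1), they are independent with law $\mathcal N(d',v')$, where*

$$d'=(1-hA)\,d+h(A-B),\qquad v'=(1-hA)^2\,v,\tag{3}$$

*with $A=g(2d-d^2-v)$ and $B=g(d)$.*

*Proof.* By independence, the two products in (2) have conditional expectations $B$ and $A$ given $u_i$. Since $\mathrm du_i/\mathrm dw_i=\pm2$, a step of size $\alpha$ in $w_i$ is a step of size $4\alpha$ in $u_i$. Hence

$$u_i'=u_i-h\big[B-(1-u_i)A\big]=(1-hA)\,u_i+h(A-B).$$

The same deterministic affine map is applied to every error, which proves the claim. ∎

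By induction, the weights have the laws announced in Section 2, with $d[k]=2\mu[k]$ and $v[k]=4\sigma^2[k]$.

### 4.2 Convergence Analysis

On $[0,1]$, the function $g$ is **decreasing**, is **1-Lipschitz**, and takes **values in $[1/3,1]$**. Indeed, its derivative $-(N-1)p_e(1-p_es)^{N-2}$ lies in $[-1,0]$, while $g(0)=1$ and $g(1)\ge(1-1/N)^{N-1}>1/e$. We use nothing else about $g$.

**Proposition 3 (Contracting Triangle).** *If $h\le1/2$ and $0\le v\le d\le1$, then the step (3) satisfies*

$$0\le v'\le d'\le(1-h/12)\,d.$$

*Proof.* We have $A=g(t)$ and $B=g(d)$, where

$$t=d+(d-v)-d^2=1-(1-d)^2-v.$$

The first expression gives $0\le d-d^2\le t\le d+(d-v)$, and the second gives $t\le1$. The properties of $g$ therefore yield $A,B\in[1/3,1]$ and

$$-(d-v)\le A-B\le d^2.\tag{4}$$

**Variance:** Since $h\le1-hA\le1$, the left half of (4) gives

$$d'\ge(1-hA)\,d-h(d-v)\ge(1-hA)\,v\ge v'\ge0.$$

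**Mean:** Since $B\ge1/3$ and $d(1-d)\le1/4$, the right half of (4) gives

$$d'=(1-hB)\,d+h(1-d)(A-B)\le\Big(1-\frac h3\Big)d+h(1-d)d^2\le\Big(1-\frac h{12}\Big)d.\qquad∎$$

### 4.3 Closure

**Theorem 4 (Parity Learning Convergence).** *Let $N\ge2$, $0<p_e\le1/N$, $0<\alpha\le1/(4p_e)$ and $0\le\sigma^2[0]\le1/4$. For every oracle and every $k\ge0$, the training rule (1) satisfies*

$$0\le4\sigma^2[k]\le2\mu[k]\le\Big(1-\frac{\alpha p_e}6\Big)^k.\tag{5}$$

*In particular, the guarantees recalled in Section 2 hold, with $\lim_k\mu[k]=0$.*

*Proof.* We have $h\le1/2$ and $0\le v[0]\le d[0]=1$. Induction on Proposition 3 gives (5).

For the last assertion, take $N\ge18$ and $p_e=1/N$. Since $e^{9/4}>9$, we have $K>25/2$, so $\alpha_2<N/50$ and $\alpha_0<N/9$. Both thresholds lie below $N/4$, and (5) applies. The limit $0$ belongs to $I$ because $\varepsilon>0$. The length of $I$ is $\sinh\varepsilon+2K\alpha/N=\mathcal O(1/N)+\mathcal O(\alpha/N)$. ∎

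**Remark 5 (Exact Recovery).** Thresholding $w_i$ at $1/2$ returns $w_i^{\rm true}$ whenever $u_i<1$. Moreover, $\mathbb P\{u_i\ge1\}\le\mathbb E\{u_i^2\}=d^2+v\le2d$. By a union bound, thresholding at step $k$ fails to recover the parity with probability at most $2N(1-\alpha p_e/6)^k$. For $\alpha p_e=1/4$, this is at most $\delta$ once $k\ge24\ln(2N/\delta)$.

**Remark 6 (Size of the Learning Rate).** Let $p_e=1/N$. On the invariant line $v=0$, the map $d\mapsto d'$ has derivative $1-h(2-1/N)$ at $d=0$. The target is therefore unstable when $\alpha>N^2/(2N-1)$. This agrees with the breakdown near $N/2$ measured by Larue et al., and shows that our condition $\alpha\le N/4$ is within a factor of about two of the stability limit.

## 5 Conclusion

Convergence of the product node follows from the ordering $4\sigma^2\le2\mu\le1$. It holds at initialization, each step preserves it, and it forces the mean error to contract. The resulting bound on the rate depends only on the effective learning rate $\alpha p_e$.

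Like the theorem it strengthens, Theorem 4 concerns the averaged rule (1). When $\sigma^2[0]=0$, that rule is ordinary gradient descent on $\ell$. We make no claim about finite batches, or about unaveraged descent from a random initialization.

## Appendix A: Extension to Other Starting Points

An intermediate result of Larue et al. (their Proposition F.23) lets the moment recursion start anywhere in $-1/4\le\mu\le1/2$, $0<\sigma^2\le1/4$, with $\alpha<\alpha_2$. Since $\alpha_2<N/50$, the following proposition gives exact convergence in that setting too.

**Proposition A.1 (Convergence on the Full Rectangle).** *Let $\alpha p_e\le1/50$. The recursion (3) preserves the rectangle $-1/2\le d\le1$, $0\le v\le1$, and every trajectory starting in it satisfies*

$$|d[k]|+60\,v[k]\le61\,(1-\alpha p_e/3)^k.$$

*Proof.* Here $h\le1/25$. Both $d$ and $t=1-(1-d)^2-v$ lie in $[-9/4,1]$. On this interval $g$ takes values in $[1/3,10]$ and its derivative lies in $[-10,0]$, because $(1+\frac9{4N})^N<e^{9/4}<10$. By the mean value theorem, $A-B=\lambda(d-t)=\lambda\big(v-d(1-d)\big)$ for some $\lambda\in[0,10]$. Thus

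$$d'=\rho\,d+h\lambda v,\qquad \rho=1-h\big(A+\lambda(1-d)\big).$$

Since $1/3\le A+\lambda(1-d)\le25$, we have $\rho\in[0,1-h/3]$. Likewise $1-hA\in[0,1-h/3]$.

**Invariance:** We obtain $0\le v'\le(1-h/3)v$ and $d'\ge\rho d\ge-1/2$. By (3), we also have $1-d'=(1-hA)(1-d)+hB\ge0$.

**Contraction:** The same bounds give

$$|d'|+60v'\le(1-h/3)|d|+10hv+(60-20h)v\le(1-h/6)\big(|d|+60v\big).$$

Induction completes the proof. ∎
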